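# Ambiguity and Universality of Group-Weighted Automata on Infinite Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted automaton accepts an infinite word if some prefix leads to a final state with trivial weight. Universality of such automata is undecidable for integer weights, and this fact underlies undecidability results for word, matrix and braid games. We determine how much ambiguity is needed for it. Over any group, a finitely ambiguous automaton that rejects some word rejects an ultimately periodic one. Over a finitely generated group, universality of finitely ambiguous automata is therefore decidable exactly when the power problem of the group is. It is also decidable for invertible rational matrices of any dimension with a target vector. With linear ambiguity it is undecidable over every infinite finitely generated group. For unambiguous automata with integer weights, universality is Ackermann-complete and equivalence is undecidable.

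## 1 Introduction

Infinite-state games with reachability objectives model systems that must reach a goal whatever their environment does. Their winner is often impossible to compute in very low dimensions, for instance when the moves add vectors in the plane [17]. It is then natural to look for the feature of a game that causes the undecidability.

Halava, Harju, Niskanen and Potapov [11] derived undecidability for Attacker-Defender games on words, matrices and braids from one language-theoretic problem. Defender spells an infinite word. Attacker needs a prefix of it that labels a path of weight zero to a final state of an integer weighted automaton. Attacker can always succeed exactly when the automaton is universal. Universality was shown to be undecidable with five states, and later with three [12]. A footnote of [11] points out that the weights may be taken from any group.

In this paper we ask how many paths Attacker must be able to choose from, and how the answer depends on the group. The number of paths to a final state on a finite word, whatever their weights, is the *ambiguity* of the automaton. It is either bounded or grows at least linearly [22]. For a finitely generated group $G$ we obtain a complete answer for the universality problem (Theorems 7 and 9).

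| | finite ambiguity | linear ambiguity |
|---|---|---|
| $G$ finite | decidable | decidable |
| $G$ infinite, with decidable power problem | decidable | undecidable |
| all other $G$ | undecidable | undecidable |

The *power problem* asks, given $c,g\in G$, whether $c^m=g$ for some $m\ge 0$. The middle row contains $SL(4,\mathbb Z)$ and the braid group $B_5$, over which emptiness is undecidable even for deterministic automata [3, 18]. So in these groups one cannot decide whether the target can be reached, but one can decide whether it must be reached.

The positive result comes from a pumping theorem that holds in every group (Theorem 4). In the Matrix Game of [11] the target is a vector, and many matrices may lead to it. Using Laurent's theorem on polynomial-exponential equations, we extend pumping and decidability to this objective for invertible rational matrices (Theorem 8). For integer weights we show that universality is Ackermann-complete, both for unambiguous and for finitely ambiguous automata (Theorem 10). Equivalence of unambiguous automata, however, is undecidable (Theorem 11).

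The model is close to several others. On finite words, universality of integer weighted automata is undecidable [10], while inclusion is decidable for unambiguous ones, and more generally for unambiguous Parikh automata [4, 5]. Theorem 11 shows that this does not carry over to infinite words. Reachability Parikh automata accept by a prefix, as ours do, but have a semilinear target. Their universality is undecidable already in the deterministic case [9]. A rejected word must pass infinitely many tests of the form "weight $\neq 0$", and such tests on a single counter are studied in [1]. The closest positive result we know is the decidability of termination for reset nets [6], which by Lemma 15 is a special case of Theorem 7. Its proof uses monotonicity with respect to a well-quasi-order, which is not available for weights in a general group.

The longer proofs are given in Appendices A–C.

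## 2 Notations and Definitions

For an alphabet $A$, the sets of finite and infinite words are $A^*$ and $A^\omega$. If $w=a_0a_1\cdots$, then $w[m,n)=a_m\cdots a_{n-1}$. The reversal of a finite word $u$ is $u^R$.

Let a group $G$ act on a set $X$ from the right. A *weighted automaton* $\mathcal A=(Q,A,\sigma,I,F)$ has a finite set of states $Q$, a finite set of transitions $\sigma\subseteq Q\times A\times Q\times G$, and disjoint sets $I$ and $F$ of initial and final states. It comes with a starting point $x_0\in X$ and a target $x_*\in X$. The *weight* $\gamma(\pi)$ of a finite path $\pi$ is the product of the weights of its transitions. A path from $I$ to $F$ is *successful*.

A finite word is *accepted* if it labels a successful path $\pi$ with $x_0\gamma(\pi)=x_*$. The language $L(\mathcal A)$ consists of the infinite words that have an accepted prefix. The other infinite words are *rejected*, and $\mathcal A$ is *universal* if $L(\mathcal A)=A^\omega$.

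We use two actions.

- An automaton *over $G$* has $X=G$ and $x_0=x_*=1$. Its weights are given as words in the generators. For $G=\mathbb Z$ this is the model of [11]. A single initial state and completeness, which are required there, can be arranged by adding two states.
- A *matrix automaton* has $G=GL(D,\mathbb Q)$ acting on row vectors, so $X=\mathbb Q^D$. The dimension $D$ and the vectors $x_0,x_*$ are part of the input.

The automaton is *$k$-ambiguous* if each finite word labels at most $k$ successful paths. Weights play no role in this count. It is *unambiguous* if it is 1-ambiguous, and *finitely ambiguous* if it is $k$-ambiguous for some $k$. It is *linearly ambiguous* if words of length $n$ label $O(n)$ successful paths.

A *forward orbit* of $z\in G$ is a set $\{fz^e\mid e\ge0\}$ with $f\in X$. Ackermann-completeness refers to the class $\mathbf F_\omega$ of [20], under primitive recursive reductions.

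## 3 Universality and Ambiguity on $A^\omega$

### 3.1 Ultimately Periodic Rejected Words

Let $\mathcal A$ be $k$-ambiguous, and delete the states from which $F$ cannot be reached. A word $u$ now labels at most $k$ paths from $I$ to any given state, and so at most $k|Q|$ paths from $I$ in total.

Fix orders on $I$ and $\sigma$, and list these paths lexicographically as $\pi_1,\dots,\pi_d$. The *profile* of $u$ is the list $(q_1,\dots,q_d)$ of their last states. We put $x_i(u)=x_0\gamma(\pi_i)$ for $1\le i\le d$.

The $j$th path on $uv$ extends some path on $u$, say the $\varphi(j)$th, by a path of some weight $c_j$. Thus
$$x_j(uv)=x_{\varphi(j)}(u)\,c_j. \tag{1}$$
The profile of $uv$, the map $\varphi$ and the weights $c_j$ depend only on $v$ and the profile of $u$.

For a state $q$, let $T(q,v)$ be the set of points $x_*\gamma(\pi)^{-1}$, where $\pi$ is a path from $q$ to $F$ labelled by a prefix of $v$, possibly the empty one. This set is finite. Some word $uv'$, with $v'$ a prefix of $v$, is accepted if and only if $x_i(u)\in T(q_i,v)$ for some $i$.

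We call $(u,v)$ a *lasso* if $v$ is nonempty, $u$ and $uv$ have the same profile, and $\varphi\circ\varphi=\varphi$.

**Lemma 1.** *Let $(u,v)$ be a lasso. Then $uv^\omega$ is rejected if and only if no prefix of $u$ is accepted and, for each index $i$ and $r=\varphi(i)$,*

- (L1) $x_i(u)\notin T(q_i,v)$, *and*
- (L2) $x_r(u)\,c_r^{\,m}c_i\notin T(q_i,v)$ *for all $m\ge0$.*

*Proof.* All words $uv^m$ have the same profile. Since $\varphi(r)=r$, equation (1) gives $x_r(uv^m)=x_r(u)c_r^m$ and then $x_i(uv^{m+1})=x_r(u)c_r^mc_i$. So the two conditions say that $x_i(uv^m)\notin T(q_i,v)$ for all $m\geq 0$. ∎

The idea is to cut a loop from an early part of a rejected word and to attach it at a much later point. For a word $w$, write $x_i(n)$ for $x_i(w[0,n))$. Write $\varphi_{m,n}$ for the map in (1) with $u=w[0,m)$ and $v=w[m,n)$.

A set $H$ of positions is *homogeneous* if the prefixes $w[0,n)$ with $n\in H$ have one profile, and the maps $\varphi_{m,n}$ with $m<n$ in $H$ all equal one map $\varphi$. Since $\varphi_{l,n}=\varphi_{l,m}\circ\varphi_{m,n}$, this map is idempotent when $|H|\ge3$.

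**Lemma 2.** *Let $n_0<n_1<n_2<n_3$ form a homogeneous set, and put $u=w[0,n_3)$ and $v=w[n_0,n_2)$. Call an index $i$ stationary if $x_i(n_0)=x_i(n_2)=x_i(n_3)$. Suppose that no prefix of $u$ is accepted, and that each non-stationary index $i$ satisfies the following.*

- (a) $x_i(n_3)\notin T(q_i,v)$.
- (b) *If $\varphi(i)\ne i$, then $x_i(n_2)\notin T(q_i,w[n_0,n_1))$.*
- (c) *If $\varphi(i)=i$, then $x_i(n_3)c_i^mc_j\notin T(q_j,v)$ for all $m\ge0$ and all $j\in\varphi^{-1}(i)$.*

*Then $(u,v)$ is a lasso and $uv^\omega$ is rejected.*

*Proof.* The prefixes of lengths $n_0$ and $n_3$ have the same profile. Hence $(u,v)$ is a lasso, and its map $\varphi$ and weights $c_j$ are those of the factor of $w$ between $n_0$ and $n_2$. No prefix of $w[0,n_2)$ is accepted, so
$$x_i(n_0)\notin T(q_i,v)\quad\text{for all } i. \tag{2}$$
Condition (L1) follows from (2) for stationary indices and from (a) for the others.

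For (L2), let $r=\varphi(i)$. If $r$ is not stationary, apply (c) to $r$. If $r$ is stationary, then $c_r$ fixes the point $x_r(n_0)=x_r(n_3)$, and therefore
$$x_r(n_3)c_r^mc_i=x_r(n_0)c_i=x_i(n_2).$$
If $i$ is stationary too, we conclude by (2). Otherwise $i\ne r$, so $i$ is not in the image of the idempotent map $\varphi=\varphi_{n_0,n_1}$. This means that no path from $q_i$ is labelled by $w[n_0,n_1)$. Hence $T(q_i,v)=T(q_i,w[n_0,n_1))$, and (b) applies. ∎

Conditions (a) and (b) exclude only finitely many points. To obtain (c) we need a property of the action.

**Definition 3.** An action is *orderly* if every infinite sequence of distinct points has an infinite subsequence $p_0,p_1,\dots$ with the following property.

$(*)$ If $z\in G$ and $p_nz=p_m$ for some $m<n$, then each forward orbit of $z$ contains only finitely many of the points $p_0,p_1,\dots$.

Note that $(*)$ passes to further subsequences.

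**Theorem 4.** *Let $\mathcal A$ be a finitely ambiguous automaton for an orderly action. If $\mathcal A$ is not universal, then it rejects $uv^\omega$ for some lasso $(u,v)$.*

*Proof.* Let $w$ be rejected. As in Büchi's complementation argument, Ramsey's theorem gives an infinite homogeneous set $H$. By thinning $H$, we may assume that each sequence $(x_i(n))_{n\in H}$ is either constant, or consists of distinct points and satisfies $(*)$. Indices of the first kind will be stationary.

Choose $n_0<n_1$ in $H$. For indices of the second kind, (b) excludes only finitely many $n_2\in H$. Fix $n_2>n_1$ in $H$ satisfying it. This determines $v$ and the weights $c_j$. Now (a) excludes only finitely many $n_3\in H$.

Let $i$ be of the second kind with $\varphi(i)=i$. Then $z=c_i^{-1}$ maps $x_i(n_2)$ to $x_i(n_0)$. If (c) fails, then $x_i(n_3)$ lies on the forward $z$-orbit of a point in one of the finite sets $T(q_j,v)c_j^{-1}$. By $(*)$ this happens for only finitely many $n_3\in H$. So Lemma 2 applies for all large $n_3\in H$. ∎

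### 3.2 Weights in Groups and Matrices

**Lemma 5.** *The action of any group on itself by right multiplication is orderly.*

*Proof.* If no forward orbit of any element contains infinitely many terms of the sequence, there is nothing to prove. Otherwise pass to a subsequence $p_n=ft^{e_n}$, where $e_0<e_1<\cdots$ and $t$ has infinite order. If $p_nz=p_m$ with $m<n$, then $z=t^{e_m-e_n}$ is a negative power of $t$. A forward orbit of $z$ that meets the subsequence consists of points $ft^e$ with $e$ bounded above. It therefore contains only finitely many terms. ∎

**Lemma 6.** *The action of $GL(D,\mathbb Q)$ on $\mathbb Q^D$ is orderly.*

Here the equation $p_nz=p_m$ no longer determines $z$. The idea is that a second orbit through infinitely many of the same points forces $z$ to be a negative power of a suitable $t$ on the span of those points. The proof is in Appendix A.

**Theorem 7.** *Let $G$ be a finitely generated group. Universality of finitely ambiguous automata over $G$ is decidable if and only if the power problem of $G$ is decidable.*

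*Proof.* Suppose that the power problem is decidable. Taking $c=1$ decides the word problem. By König's lemma, $\mathcal A$ is universal if and only if, for some $N$, every word of length $N$ has an accepted prefix. We search for such an $N$.

In parallel we search for a lasso $(u,v)$ with $uv^\omega$ rejected. By Lemma 1, each candidate is checked by finitely many instances of the power problem. By Theorem 4 and Lemma 5, one of the two searches succeeds.

Conversely, let $c,g\in G$. Take a one-letter automaton with a transition of weight $g^{-1}$ from the initial to the final state, and a loop of weight $c$ at the final state. It is deterministic, and it is universal exactly when $c^m=g$ for some $m\ge0$. ∎

**Theorem 8.** *Universality is decidable for finitely ambiguous automata with invertible rational matrices as weights and with given starting and target vectors.*

*Proof.* We run the same two searches, using Lemma 6 in place of Lemma 5. Condition (L2) now amounts to finitely many questions of whether $xc^m=y$ for some $m\ge0$, where $x,y$ are rational vectors and $c$ is a rational matrix. This is the orbit problem, which Kannan and Lipton proved decidable [13]. ∎

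Extending Theorem 8 to singular matrices would decide the Skolem problem. Indeed, take one letter, a loop of weight $M$ at the initial state, a transition to the final state that projects onto the first coordinate, and $x_*=0$. This automaton is unambiguous. It is universal exactly when the first coordinate of some $x_0M^n$ vanishes.

Over a finite group the weight can be stored in the state, so universality is decidable for all automata. Over every other finitely generated group, the bound on the ambiguity is needed.

**Theorem 9.** *Over every infinite finitely generated group, universality of linearly ambiguous automata is undecidable.*

For groups with an element of infinite order this follows from [11], whose automaton becomes linearly ambiguous once the loops of weight zero at its final state are removed. The new case is that of torsion groups, where no element can serve as a counter. The idea is to let the input itself supply long geodesic words, and to match positions by cancelling them. The proof is in Appendix C.

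### 3.3 Integer Weights

**Theorem 10.** *Universality of finitely ambiguous automata over $\mathbb Z$ is Ackermann-complete. It is Ackermann-hard already for unambiguous automata with weights in $\{-1,0,1\}$.*

For the upper bound we find the four positions of Lemma 2 by the Paris–Harrington theorem for pairs. For the lower bound we build an unambiguous automaton that rejects exactly the infinite runs of a counter machine with resets. The same automaton gives the next result. Both proofs are in Appendix B.

**Theorem 11.** *It is undecidable whether $L(\mathcal A)=L(\mathcal B)$ for unambiguous automata $\mathcal A,\mathcal B$ over $\mathbb Z$. It is also undecidable whether $L(\mathcal D)\subseteq L(\mathcal A)$ for a deterministic $\mathcal D$ and an unambiguous $\mathcal A$ over $\mathbb Z$.*

## 4 Applications to Attacker-Defender Games

The reductions of [11] start from a scenario in which Attacker waits while Defender provides letters. We consider its direct form, which we call the *Claim Game* of an automaton $\mathcal A$. In each round Defender plays a letter. Attacker then either passes, or wins by presenting a successful path on the word played so far that takes $x_0$ to $x_*$.

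Attacker has a winning strategy exactly when $\mathcal A$ is universal, and the ambiguity bounds the number of paths available in a round. The game differs from the stateless Word, Matrix and Braid Games of [11], in which Attacker commits to a move in every round.

**Corollary 12.** *The winner of the Claim Game of a finitely ambiguous automaton is computable when the weights are*

1. *pairs of free group words, with the pair of empty words as target;*
2. *invertible rational matrices, with a vector as target;*
3. *braids in $B_n$, for any $n$, with the trivial braid as target.*

*In each case, if Defender wins, then Defender wins by playing an ultimately periodic word.*

*Proof.* Case 2 is Theorem 8. A direct product of two finitely generated free groups embeds in $SL(4,\mathbb Z)$, where the power problem is an instance of the orbit problem. In $B_n$ one can decide whether $c^m=g$ has an integer solution [16]. As $B_n$ is torsion-free, the solution is unique when $c\ne1$, so its sign can be found. Cases 1 and 3 thus follow from Theorem 7. The last claim is Theorem 4. ∎

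**Corollary 13.** *If Attacker wins the Claim Game of a finitely ambiguous automaton over $\mathbb Z$, then Attacker wins within a number of rounds that is Ackermannian in the size of the automaton. No primitive recursive bound holds, even for unambiguous automata.*

*Proof.* The bound is the number $N$ in the proof of Theorem 10. A primitive recursive bound would give a primitive recursive algorithm for universality, contrary to that theorem. ∎

## References

1. S. Almagor, N. Cohen, G. A. Pérez, M. Shirmohammadi, J. Worrell. Coverability in 1-VASS with disequality tests. CONCUR 2020.
2. T. Araki, T. Kasami. Some decision problems related to the reachability problem for Petri nets. Theor. Comput. Sci. 3 (1976).
3. P. C. Bell, I. Potapov. On the undecidability of the identity correspondence problem and its applications for word and matrix semigroups. Int. J. Found. Comput. Sci. 21 (2010).
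4. A. Bostan, A. Carayol, F. Koechlin, C. Nicaud. Weakly-unambiguous Parikh automata and their link to holonomic series. ICALP 2020.
5. M. Cadilhac, A. Finkel, P. McKenzie. Unambiguous constrained automata. Int. J. Found. Comput. Sci. 24 (2013).
6. C. Dufourd, A. Finkel, Ph. Schnoebelen. Reset nets between decidability and undecidability. ICALP 1998.
7. P. Erdős, G. Mills. Some bounds for the Ramsey–Paris–Harrington numbers. J. Combin. Theory A 30 (1981).
8. D. Ghioca, K. D. Nguyen. The orbit intersection problem for linear spaces and semiabelian varieties. Math. Res. Lett. 24 (2017).
9. S. Guha, I. Jecker, K. Lehtinen, M. Zimmermann. Parikh automata over infinite words. FSTTCS 2022; arXiv:2207.07694.
10. V. Halava, T. Harju. Undecidability in integer weighted finite automata. Fundam. Inform. 38 (1999).
11. V. Halava, T. Harju, R. Niskanen, I. Potapov. Weighted automata on infinite words in the context of Attacker-Defender games. CiE 2015; arXiv:1411.4796.
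12. V. Halava, T. Harju, R. Niskanen, I. Potapov. Integer weighted automata on infinite words. DLT 2021.
13. R. Kannan, R. J. Lipton. Polynomial-time algorithm for the orbit problem. J. ACM 33 (1986).
14. J. Ketonen, R. Solovay. Rapidly growing Ramsey functions. Ann. of Math. 113 (1981).
15. M. Laurent. Équations exponentielles-polynômes et suites récurrentes linéaires, II. J. Number Theory 31 (1989).
16. E.-K. Lee, S. J. Lee. Translation numbers in a Garside group are rational with uniformly bounded denominators. J. Pure Appl. Algebra 211 (2007).
17. R. Niskanen, I. Potapov, J. Reichert. Undecidability of two-dimensional robot games. MFCS 2016.
18. I. Potapov. Composition problems for braids. FSTTCS 2013.
19. H. P. Schlickewei, W. M. Schmidt. The number of solutions of polynomial-exponential equations. Compositio Math. 120 (2000).
20. S. Schmitz. Complexity hierarchies beyond Elementary. ACM Trans. Comput. Theory 8 (2016).
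21. Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. MFCS 2010.
22. A. Weber, H. Seidl. On the degree of ambiguity of finite automata. Theor. Comput. Sci. 88 (1991).

## Appendix A

We use two published theorems.

*Skolem–Mahler–Lech theorem.* A linear recurrence sequence over $\mathbb Q$ with infinitely many zeros vanishes on an infinite arithmetic progression.

*Laurent's theorem* ([15]; see also [19]). Let $P_1,\dots,P_k$ be nonzero polynomials in two variables with algebraic coefficients, and let $\alpha_l,\beta_l$ be nonzero algebraic numbers. Suppose that
$$\sum_{l=1}^k P_l(e,e')\,\alpha_l^{e}\beta_l^{e'}=0$$
has infinitely many solutions $(e,e')\in\mathbb Z^2$ for which no nonempty proper subsum vanishes. Then there is a pair of integers $(a,b)\neq(0,0)$ such that $\alpha_l^a\beta_l^b$ does not depend on $l$.

We also use the absolute logarithmic height $h$ of nonzero algebraic numbers. It satisfies $h(\alpha\beta)\le h(\alpha)+h(\beta)$ and $h(\alpha^e)=|e|h(\alpha)$, and it vanishes only at roots of unity. For a fixed polynomial $P$ we have $h(P(e))=O(\log e)$.

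Call $t\in GL(D,\mathbb Q)$ *neat* if its eigenvalues generate a torsion-free multiplicative group. Every invertible matrix has a neat positive power. Let $t$ be neat, let the orbit $\{ft^e\mid e\ge0\}$ be infinite, and let $U$ be its span, so that $Ut=U$. We call the orbit *polynomial* if $1$ is the only eigenvalue of $t$ on $U$, and *exponential* otherwise. Such an orbit has two properties.

**(F1)** The sequences $e\mapsto\ell(ft^e)$, where $\ell$ is a linear form on $U$ with algebraic coefficients, are exactly the sums $\sum_\lambda P_\lambda(e)\lambda^e$. Here $\lambda$ ranges over the eigenvalues of $t$ on $U$, and $P_\lambda$ has algebraic coefficients and degree less than the multiplicity of $\lambda$.

Indeed, these sums are the solutions of the recurrence given by the characteristic polynomial of $t$ on $U$. They form a space of dimension $\dim U$, into which the forms $\ell$ map injectively.

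**(F2)** Every infinite subset of the orbit spans $U$.

Indeed, a rational form vanishing on such a subset vanishes at $ft^e$ for all $e$ in an arithmetic progression, of difference $b$ say. By neatness the numbers $\lambda^b$ are distinct, so every $P_\lambda$ is zero.

The next lemma is close to the results of Ghioca and Nguyen [8] on intersections of linear orbits. We prove the form that we need, which allows the eigenvalue $1$. The hypothesis on the kinds matters, as the affine maps $x\mapsto x+1$ and $x\mapsto2x$ show.

**Lemma 14.** *Let $\{ft^e\mid e\geq 0\}$ and $\{gs^{e'}\mid e'\geq 0\}$ be orbits of neat matrices with infinite intersection. Suppose that both are polynomial or both are exponential. Then they have the same span $U$, and $t^a=s^b$ on $U$ for some $a,b\ge1$.*

*Proof.* The spans agree by (F2). Let $E=\{(e,e')\in\mathbb N^2\mid ft^e=gs^{e'}\}$. An infinite orbit has no repetitions, so both coordinates tend to infinity along $E$. We first show that infinitely many points of $E$ lie on a line.

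*Polynomial orbits.* Here $\dim U\ge2$, since the orbits are infinite. By (F1) there are polynomials $P,R$ with $e=R(e')$ and $e'=P(e)$ on $E$. Then $P\circ R$ is the identity, so $P$ has degree one.

*Exponential orbits.* All eigenvalues below are taken on $U$. We claim the following, and likewise with the roles of the two orbits exchanged.

$(\dagger)$ Let $E'\subseteq E$ be infinite and let $\lambda\neq1$ be an eigenvalue of $t$. Then there are an eigenvalue $\mu$ of $s$ and a polynomial $R\ne0$ such that $\lambda^e=R(e')\mu^{e'}$ on an infinite subset of $E'$.

By (F1), an equation $\lambda^e-\sum_\mu R_\mu(e')\mu^{e'}=0$ holds on $E$. For each point of $E'$, choose a minimal vanishing subsum containing the term $\lambda^e$. It has at least one other term, and no nonempty proper subsum of it vanishes. One subsum is chosen infinitely often.

Laurent's theorem gives $(a,b)\ne(0,0)$ with $\lambda^a=\mu^b$ for every $\mu$ in this subsum. As $\lambda$ is not a root of unity, $b\ne0$. As $s$ is neat, only one $\mu$ can occur. This proves $(\dagger)$.

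Apply $(\dagger)$ to an eigenvalue $\ne1$ of $t$, and then, on the resulting set, to an eigenvalue $\neq1$ of $s$. If both applications returned the eigenvalue $1$, heights would give $e=O(\log e')$ and $e'=O(\log e)$, which is impossible. By symmetry we may therefore assume that
$$\lambda^e=R(e')\mu^{e'},\qquad\lambda\ne1,\quad\mu\ne1,$$
on an infinite subset of $E$. Taking heights gives $e'=O(e)$ there.

Applying $(\dagger)$ to $\mu$, we obtain $\mu^{e'}=P(e)\kappa^e$ on a smaller infinite set $E''$, with $\kappa$ an eigenvalue of $t$. Then $(\lambda/\kappa)^e=P(e)R(e')$ has height $O(\log e)$. Hence $\lambda/\kappa$ is a root of unity, and so it equals $1$.

Thus $P(e)R(e')=1$ on $E''$. Both arguments tend to infinity, so $P$ and $R$ are constant. It follows that $\lambda^e\mu^{-e'}$ is constant on $E''$. Fixing $(e_0,e_0')\in E''$, we get
$$(e-e_0)h(\lambda)=(e'-e_0')h(\mu)$$
for all but finitely many points of $E''$. This is the required line.

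In both cases the line has positive rational slope. So there are $a,b\ge1$ and a common point $p$ of the orbits with $pt^{aj}=ps^{bj}$ for infinitely many $j\ge0$. The squared Euclidean norm of $pt^{aj}-ps^{bj}$ is a linear recurrence sequence in $j$, so it vanishes on an arithmetic progression. After changing $p,a,b$, the equality holds for all $j\ge0$. Then $t^a$ and $s^b$ agree on all vectors $pt^{aj}$, and these span $U$ by (F2). ∎

**Lemma 6.** *The action of $GL(D,\mathbb Q)$ on $\mathbb Q^D$ is orderly.*

*Proof.* Take a sequence of distinct vectors. If a polynomial orbit of a neat matrix contains infinitely many terms, pass to a subsequence that runs along this orbit with increasing exponents. Then do the same for exponential orbits. We show that the resulting sequence $(p_n)$ satisfies $(*)$.

Suppose that $p_nz=p_m$ with $m<n$, and that a forward orbit of $z$ contains infinitely many terms. Then so does a forward orbit of a neat positive power of $z$. By construction, the whole sequence lies on an orbit of the same kind as this one, say $p_k=ft^{e_k}$ with $t$ neat and $e_0<e_1<\cdots$. Let $U$ be the span of that orbit. By Lemma 14, $t^a=z^b$ on $U$ for some $a,b\ge1$.

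For every $j\ge0$ we now have
$$(p_nt^{aj})z=p_nz^{bj+1}=p_mz^{bj}=p_mt^{aj}=(p_nt^{aj})\,t^{e_m-e_n}.$$
By (F2), $z=t^{e_m-e_n}$ on $U$. Hence $t^{a+b(e_n-e_m)}$ is the identity on $U$. The exponent is positive, so the orbit of $f$ is finite, a contradiction. ∎

## Appendix B

A *reset machine* $M$ is a finite directed graph with an initial vertex and finitely many counters, all initially zero. Each edge is labelled $\mathrm{inc}_i$, $\mathrm{dec}_i$, $\mathrm{reset}_i$ or $\mathrm{skip}$. A *run* is a path from the initial vertex that never decrements a counter whose value is zero. Deciding whether all runs are finite is Ackermann-hard [21].

**Lemma 15.** *From a reset machine $M$ one can construct in polynomial time an unambiguous automaton $\mathcal A_M$ over $\mathbb Z$, with weights in $\{-1,0,1\}$, that rejects exactly the infinite runs of $M$.*

*Proof.* The letters are the edges of $M$. There is one final state, and it has no outgoing transitions. Weights are zero unless stated otherwise.

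One deterministic component follows the graph from the initial vertex. It enters the final state at the first letter that does not continue the path.

The component for counter $i$ consists of two copies of the graph, called *idle* and *active*. Both copies of the initial vertex are initial states. We make the following changes.

- Each $\mathrm{reset}_i$ edge also leads from the idle copy to the active copy.
- The $\mathrm{reset}_i$ edges are deleted from the active copy.
- In the active copy, $\mathrm{inc}_i$ edges have weight $1$ and $\mathrm{dec}_i$ edges have weight $-1$.
- Each $\mathrm{dec}_i$ edge also leads from the active copy to the final state, with weight $0$.

A word that labels a successful path in the first component is not a path of $M$ from the initial vertex. A word that labels one in the component for counter $i$ is such a path, and it ends with a $\mathrm{dec}_i$ edge. So the word determines the component.

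In the component for counter $i$, a successful path must enter the active copy at the last $\mathrm{reset}_i$ edge, or start there if there is no such edge. The path is therefore unique, and its weight is the value of counter $i$ before the last letter. Hence an infinite word is rejected exactly when it is a path of $M$ from the initial vertex that never decrements a zero counter. ∎

**Theorem 10.** *Universality of finitely ambiguous automata over $\mathbb Z$ is Ackermann-complete. It is Ackermann-hard already for unambiguous automata with weights in $\{-1,0,1\}$.*

*Proof.* Hardness follows from Lemma 15.

For the upper bound we use the known estimate for the Paris–Harrington theorem for pairs [7, 14]. There is a primitive recursive function $g$ with the following property. If $N\ge\mathrm{Ack}(g(K))$, then every colouring of the pairs from $\{4,\dots,N\}$ with $K$ colours has a nonempty monochromatic set $H$ with $|H|\ge\min H$.

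A finitely ambiguous finite automaton with $n$ states has ambiguity at most $5^{n/2}n^n$ [22]. To account for parallel transitions, we apply this to the version of $\mathcal A$ whose states record the last transition. It follows that the length of a profile is at most exponential in the size of $\mathcal A$.

Let $W\ge1$ bound the absolute values of the weights. Then
$$|x_i(n)|\le Wn\qquad\text{and}\qquad T(q,v)\subseteq[-W|v|,W|v|].$$
Given a word $w$, colour a pair of positions $m<n$ by the two profiles, the map $\varphi_{m,n}$, and the residues of all $x_i(m)$ and $x_i(n)$ modulo $8W$. If the profiles agree, record also, for each index $i$, which of these four types applies:

- $(=)$ $x_i(n)=x_i(m)$;
- $(+)$ $x_i(n)>2Wm$;
- $(-)$ $x_i(n)<-2Wm$;
- $(0)$ none of the above.

The number $K$ of colours is elementary in the size of $\mathcal A$. Put $N=\mathrm{Ack}(g(K))$.

Suppose that a word $w$ of length $N$ has no accepted prefix. We show that $\mathcal A$ is not universal. Take a monochromatic set $H$ with $|H|\ge m_0:=\min H\ge4$. It is homogeneous.

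No index $i$ has type $(0)$ on $H$. Otherwise the numbers $x_i(n)$ with $n\in H$ would be distinct, congruent modulo $8W$, and contained in $[-2Wm_0,2Wm_0]$. This would give $|H|\le m_0/2+1<m_0$.

Choose $n_0<n_1<n_2<n_3$ in $H$. We check the hypotheses of Lemma 2. Indices of type $(=)$ are stationary. Let $i$ have type $(+)$. Then $x_i(n_3)>2Wn_2$ gives (a), and $x_i(n_2)>2Wn_1$ gives (b). If $\varphi(i)=i$, then $c_i=x_i(n_2)-x_i(n_0)>0$. So for all $m\geq 0$ and all $j$,
$$x_i(n_3)+mc_i+c_j>2Wn_2-Wn_2\ge W|v|,$$
which gives (c). Type $(-)$ is symmetric. Hence $\mathcal A$ rejects a word.

Thus $\mathcal A$ is universal if and only if every word of length $N$ has an accepted prefix. This can be checked in time elementary in $N$ and the size of $\mathcal A$. ∎

**Theorem 11.** *Equivalence of unambiguous automata over $\mathbb Z$ is undecidable, and so is inclusion of the language of a deterministic automaton in that of an unambiguous one.*

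*Proof.* We use the classical simulation of zero tests by resets [2, 6]. Take a two-counter Minsky machine that starts with empty counters and empties them before halting. It is undecidable whether such a machine halts.

Replace each zero test by a reset of the tested counter. From the halting vertex add an edge $\mathit{end}$ to a new vertex with a loop, both labelled $\mathrm{skip}$. Call the resulting reset machine $M$.

Let $\mathcal D$ be the deterministic automaton that follows the graph of $M$, with weight $1$ on increments, $-1$ on decrements and $0$ elsewhere. On the letter $\mathit{end}$ it enters a final state with no outgoing transitions.

Along a run of $M$, the weight in $\mathcal D$ equals the sum of the counters plus the total amount erased by resets. It is zero at $\mathit{end}$ exactly when the counters are empty and every reset was applied to an empty counter. So the Minsky machine halts if and only if $L(\mathcal D)$ contains an infinite run of $M$. By Lemma 15, this means that $L(\mathcal D)\not\subseteq L(\mathcal A_M)$.

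Let $\mathcal B$ be the disjoint union of $\mathcal A_M$ and $\mathcal D$. It is unambiguous, because a path of $M$ from the initial vertex that ends with $\mathit{end}$ labels no successful path of $\mathcal A_M$. Finally, $L(\mathcal B)=L(\mathcal A_M)$ if and only if $L(\mathcal D)\subseteq L(\mathcal A_M)$. ∎

## Appendix C

**Theorem 9.** *Over every infinite finitely generated group, universality of linearly ambiguous automata is undecidable.*

*Proof.* Let $S$ be a finite generating set of the group, closed under inverses. As the group is infinite, there are geodesic words over $S$ of every length. No nonempty factor of a geodesic word represents $1$.

Let $M$ be a deterministic Turing machine that starts on the blank tape and makes at least one step. Its configurations $C_0,C_1,\dots$ are words over an alphabet $\Gamma$. We construct an automaton that is universal exactly when $M$ halts. As in the usual proof for context-free languages, every second configuration is written backwards.

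*The alphabet.* Let $\mathcal T_0$ be a finite transducer for the pairs $(C,C')$ in which $C'$ is the successor of $C$. Let $\mathcal T_1$ be one for the corresponding pairs $(C^R,C'^R)$. We may assume that each transition reads at most one letter and writes at most one letter, and that no cycle reads the empty word.

Decorate every letter read or written with an arbitrary element of $S$, so that both transducers work over $\Gamma\times S$. The alphabet $A$ consists of their transitions and a separator $\#$. For a transition $a$, let $\mathrm{in}(a)$ and $\mathrm{out}(a)$ be what it reads and writes. Put $\mathrm{in}(\#)=\mathrm{out}(\#)=\#$. Define $\overline{(b,s)}=(b,s^{-1})$ and $\overline\#=\#$.

*The automaton.* Let $K$ be the regular set of words $\#B_0\#B_1\cdots\#B_k\#$ in which each $B_j$ is a successful run of $\mathcal T_{j\bmod 2}$ and $B_0$ reads a decoration of $C_0$. The first component is deterministic and has all weights equal to $1$. It accepts as soon as the input is not a prefix of a word of $K$.

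The second component acts as follows. All weights not mentioned are $1$.

1. It waits, then picks a letter $a$ with $\xi=\mathrm{out}(a)\ne\varepsilon$ and stores $\xi$.
2. On the following letters, up to the next $\#$, it multiplies by the decorations of the letters written.
3. After that $\#$, it multiplies by the decorations of the letters read. This phase extends to the following $\#$ inclusive, and the path cannot continue beyond it.
4. At any letter $a'$ of phase 3 with $\mathrm{in}(a')\notin\{\varepsilon,\overline\xi\}$, it may instead move to a final state with weight $1$.

Final states have no outgoing transitions. A successful path of the second component on a given word is determined by the position picked in phase 1. So a word of length $n$ labels at most $n+1$ successful paths.

*If a word $w$ is rejected, then $M$ does not halt.* Every prefix of $w$ is a prefix of a word of $K$. The block $B_0$ is finite, since runs that read $C_0$ have bounded length. Suppose that $B_k$ is finite, and write
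$$\mathrm{out}(\#B_k)=\xi_{n+1}\xi_n\cdots\xi_1,\qquad\xi_{n+1}=\#.$$
Let $\eta_1,\eta_2,\dots$ be the nonempty values of $\mathrm{in}$ after the separator that closes $B_k$. There are infinitely many, because no cycle reads the empty word.

We show by induction that $\eta_j=\overline{\xi_j}$ for $j\le n+1$. If this holds below $j$, then the path that picks $\xi_j$ arrives at $\eta_j$ with weight $1$. It would accept if $\eta_j\ne\overline{\xi_j}$.

In particular $\eta_{n+1}=\#$. So $B_{k+1}$ is finite and, ignoring decorations, reads the reversal of what $B_k$ writes. By induction on $k$, the block $B_k$ reads $C_k$ for even $k$ and $C_k^R$ for odd $k$. Hence every $C_k$ has a successor.

*If $M$ does not halt, then some word is rejected.* Write the computation of $M$ as $w=\#B_0\#B_1\cdots$. Decorate the output of each $B_k$ with a geodesic word $s_n\cdots s_1$, and the input of $B_{k+1}$ with $s_1^{-1}\cdots s_n^{-1}$. The first component accepts no prefix of $w$.

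Consider a successful path of the second component that picks $\xi_i$ and stops at $\eta_j$. Then $i\ne j$, because $\eta_i=\overline{\xi_i}$. The weight of the path is
$$s_{i-1}\cdots s_1\,s_1^{-1}\cdots s_{j-1}^{-1}.$$
After cancellation this is a nonempty factor of the geodesic word, or the inverse of one, so it differs from $1$. Hence $w$ is rejected. ∎
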